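# The multivariate Szász–Mirakyan estimator up to the boundary: minimax deficiency rates and the risk of cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Szász–Mirakyan estimator of a cumulative distribution function (cdf) on $[0,\infty)^d$ is known to save of order $n^{2/3}$ observations over the empirical cdf. That result requires a twice continuously differentiable cdf, an evaluation point away from the boundary, and a deterministic smoothing level. Each restriction is relaxed here. A single variance formula is obtained for the interior, the faces and the corner of the orthant. It shows that the variance reduction near the boundary is of first order. For positive Hölder densities, the largest deficiency gain that any estimator can guarantee is determined up to constants, for every sample size and every point of a box $(0,L]^d$, and the Szász–Mirakyan estimator attains it. Finally, with smoothing levels chosen by least-squares cross-validation, the estimator is shown to match the integrated risk of the best deterministic choice up to $o(n^{-4/3})$. This settles a question left open by Lyu, Ouimet and Feng.

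**Keywords:** boundary behavior, cdf estimation, cross-validation, deficiency, second-order minimax risk.

## 1 Introduction

Joint distributions of lifetimes, concentrations or losses live on the orthant $[0,\infty)^d$. Their cdf is usually estimated by the empirical cdf $F_n$, which is asymptotically efficient at each fixed point. A smoothed estimator is therefore judged by the deficiency of $F_n$, that is, the number of additional observations that $F_n$ needs to match it. Reiss (1981) made this comparison for kernel estimators, Leblanc (2012a) for Bernstein estimators, and Hanebeck and Klar (2021) for the univariate Szász–Mirakyan estimator.

Lyu, Ouimet and Feng (2026), cited below as LOF, treated the multivariate case. For $F\in C^2$ and compact subsets of $(0,\infty)^d$, their Theorem 2.2 expands the bias and variance, and their Theorem 2.5 deduces a deficiency of order $n^{2/3}$. Their Theorem 3.1 concerns a shrinking neighborhood of the origin. They conclude from it that smoothing brings no leading-order variance reduction there and that no optimal smoothing level exists. The rest of the boundary region is not covered. They also leave open whether the gain survives when the smoothing levels are chosen by least-squares cross-validation (LSCV), as in their simulations.

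This paper improves that theory in three ways.

1. Theorem 2.1 gives one expansion that contains both of theirs and covers the points in between. For positive Hölder densities it has a nonasymptotic relative error bound, which reverses their two conclusions about the boundary.
2. Theorem 2.3 gives a deficiency rate at every point of a box, however close to the boundary, and proves that no estimator can guarantee a larger order.
3. Theorem 3.1 shows that the cross-validated estimator keeps the full second-order gain, with the optimal constant.

Several ingredients have precedents. The Bessel factor $q$ below appears for Bernstein cdf estimators in Leblanc (2012b) when $d=1$, and in Ouimet (2022, Theorem 4) on the simplex. The main term of the latter result vanishes once two coordinates are small. Second-order minimax estimation of a univariate cdf was studied by Golubev and Levit (1996), and our lower bound uses the van Trees method (Gill and Levit, 1995). The cross-validation criterion is due to Bowman, Hall and Prvan (1998), who showed that it selects a second-order optimal bandwidth for univariate kernel estimators. Linearizing a cross-validated bandwidth is an idea of Hall and Marron (1987).

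Let $X_1,\dots,X_n$ be independent copies of a vector $X\in(0,\infty)^d$ with cdf $F$. For $m\in\mathbb N^d$ and $x\in[0,\infty)^d$, let $K$ have independent coordinates $K_j\sim\mathrm{Poi}(m_jx_j)$. The estimator is
$$
F_{m,n}(x)=\sum_{k\in\mathbb N_0^d}F_n(k/m)\,\mathsf P(K=k).
$$
Quotients, minima and inequalities between vectors are taken coordinatewise. We write $m_{\min}=\min_jm_j$, $P=x_1\cdots x_d$ and $\sigma^2(x)=F(x)\{1-F(x)\}$. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

Section 2 contains the pointwise results and Section 3 the result on cross-validation. Section 4 discusses their limits. All proofs are in Appendix A.

## 2 Pointwise properties up to the boundary

We use two alternative regularity conditions.

**Assumption 1.** The set $S\subset[0,\infty)^d$ is compact. Some compactly supported $\tilde F:\mathbb R^d\to\mathbb R$ with Lipschitz gradient agrees with $F$ on a neighborhood of $S$ in $[0,\infty)^d$.

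In both the interior and the boundary setting of LOF, this holds with $\tilde F\in C^2$, by extension and a cutoff.

**Assumption 2.** For some $\beta\in(0,1]$ and $L,A>0$, the cdf $F$ belongs to $\mathcal F_\beta(L,A)$. This means that it has a density $f$ with
$$
f\le A\ \text{ and }\ |f(y)-f(z)|\le A\|y-z\|_1^\beta\ \text{ on }[0,\infty)^d,\qquad f\ge 1/A\ \text{ on }[0,L+1]^d.
$$

Constants may depend on $(F,S)$ under Assumption 1. Under Assumption 2 they depend only on $(d,\beta,L,A)$.

### 2.1 Uniform bias and variance expansions

With $I_0,I_1$ the modified Bessel functions, put
$$
\rho(\lambda)=e^{-2\lambda}\{I_0(2\lambda)+I_1(2\lambda)\},\qquad q(\lambda)=1-\rho(\lambda),\qquad x^{[m]}=\big(x_j\,q(m_jx_j)\big)_{j\le d}.
$$
The effect of smoothing on the variance is to replace $x$ by the contracted point $x^{[m]}$ in the first term of $\sigma^2(x)=F(x)-F(x)^2$.

**Theorem 2.1.**

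(a) *Under Assumption 1, let $s=\sum_jx_j/m_j$. As $m_{\min}\to\infty$, uniformly in $x\in S$ and $n$, the bias of $F_{m,n}(x)$ is $O(s)$ and*
$$
\begin{aligned}
n\,\mathsf{Var}\,F_{m,n}(x)&=F(x^{[m]})-F(x)^2+O(s)\\
&=\sigma^2(x)-\sum_jx_j\rho(m_jx_j)\,\partial_jF(x)+O(s).
\end{aligned}
$$
*If $\tilde F\in C^2$, the bias equals $\sum_jx_j\partial_j^2F(x)/(2m_j)+o(s)$.*

(b) *Under Assumption 2, for all $n\ge1$, $m\in\mathbb N^d$ and $x\in(0,L]^d$,*
$$
|\mathsf{Bias}\,F_{m,n}(x)|\le C\eta\,F(x),\qquad
\big|n\,\mathsf{Var}\,F_{m,n}(x)-F(x^{[m]})+F(x)^2\big|\le C\eta\,F(x^{[m]}),
$$
*where $\eta=\sum_jm_j^{-\beta}(1\vee m_jx_j)^{(\beta-1)/2}\le d\,m_{\min}^{-\beta}$.*

*Proof.* See Appendix A.1. ∎

Uniformly in $x_j\ge0$, we have $x_j\rho(m_jx_j)=\sqrt{x_j/(\pi m_j)}+O(1/m_j)$. Part (a) therefore contains Theorem 2.2 of LOF. For $x_j=\lambda_j/m_j$ it contains their Theorem 3.1, and it reduces the variance remainder from $O(n^{-1}m_{\min}^{-1})$ to $O(n^{-1}m_{\min}^{-2})$. Their remainder is of at least the same order as their main term $\sigma^2(x)/n$, so their expansion cannot detect a variance reduction. Part (b) identifies the leading term.

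### 2.2 Variance reduction and optimal smoothing near the boundary

**Corollary 2.2.** *Let Assumption 2 hold, with $x\in(0,L]^d$.*

(i) *If $m_{\min}\to\infty$ and $\min_jx_j\to0$, then*
$$
\frac{\mathsf{Var}\,F_{m,n}(x)}{\mathsf{Var}\,F_n(x)}=\{1+o(1)\}\prod_{j=1}^dq(m_jx_j).
$$

(ii) *Let $\beta=1$, let $f$ be differentiable at $0$ with $b_0=\frac12\sum_j\partial_jf(0)\ne0$, and let $x=x_n=o(n^{-1/(d+2)})$. Among common smoothing levels $m_1=\dots=m_d=m\to\infty$, the mean squared error at $x$ is asymptotically smallest for*
$$
m\sim m_{\rm opt}=\Big\{\frac{2b_0^2\,n}{d\,f(0)}\Big\}^{1/(d+2)}.
$$
*It is then asymptotic to $(1+2/d)\,b_0^2P^2/m_{\rm opt}^2$, which is $o(\mathsf{MSE}\,F_n(x))$.*

*Proof.* See Appendix A.2. ∎

For example, when $d=2$ and $x=(1/m,1/m)$, the variance ratio tends to $q(1)^2\approx0.23$. In part (ii) the point is held fixed while $m$ varies. Under the scaling $x=\lambda/m$ used in earlier work, changing $m$ also changes the quantity being estimated.

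### 2.3 Minimax deficiency of the empirical cdf

For any estimator $\hat T$ of $F(x)$ based on $n$ observations, let
$$
\mathsf D(\hat T;F)=\frac{\sigma^2(x)}{\mathsf{MSE}_F(\hat T)}-n.
$$
Up to rounding, this is the local deficiency of LOF. With $J$ running over the nonempty subsets of $\{1,\dots,d\}$, define
$$
\delta=\min_J\Big(n\prod_{j\notin J}x_j\Big)^{-1/(2\beta+|J|)},\qquad
D_n(x)=\frac1{P\delta^{2\beta}}=\frac{1}{x_1\cdots x_d}\max_J\Big(n\prod_{j\notin J}x_j\Big)^{2\beta/(2\beta+|J|)}.
$$

**Theorem 2.3.** *There are constants $\kappa,c,C>0$, depending only on $(d,\beta,L,A)$, such that the following statements hold for every $n\ge1$ and $x\in(0,L]^d$.*

(i) *If $m_j=\lceil\kappa(x_j\vee\delta)/\delta^2\rceil$ for all $j$, then*
$$
\mathsf D(F_{m,n}(x);F)\ge c\,D_n(x)\quad\text{for every }F\in\mathcal F_\beta(L,A).
$$

(ii) *Let $F_0\in\mathcal F_\beta(L,A/2)$ have density $f_0$. For every estimator $\hat T$ there is an $F\in\mathcal F_\beta(L,A)$, with $|f-f_0|\le\delta^\beta f_0/2$, such that*
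$$
\mathsf D(\hat T;F)\le C\,D_n(x).
$$

(iii) *If $m_1=\dots=m_d\ge\kappa n^{2/(2\beta+1)}$, then $\mathsf D(F_{m,n}(x);F)>0$ for every $F\in\mathcal F_\beta(L,A)$.*

*Proof.* See Appendix A.3. ∎

For large $A$, the class $\mathcal F_\beta(L,A/2)$ contains the product of standard exponential laws. Parts (i) and (ii) then give
$$
\sup_{\hat T}\ \inf_{F\in\mathcal F_\beta(L,A)}\mathsf D(\hat T;F)\asymp D_n(x),
$$
uniformly in $n$ and $x$, and Poisson smoothing attains this order.

At a fixed interior point, $D_n(x)\asymp n^{2\beta/(2\beta+1)}$. Thus the deficiency diverges without second derivatives, and the rate $n^{2/3}$ is the best possible for Lipschitz densities. The deficiency grows as $x$ approaches the boundary. It reaches order $n$ when $\min_jx_j\asymp\delta$, and the relative efficiency diverges when $\min_jx_j=o(\delta)$. Part (iii) says that one smoothed cdf, with a level that does not depend on $x$, beats $F_n$ at every point of the box.

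## 3 Integrated risk under least-squares cross-validation

Let Assumption 1 hold, so that $S$ may meet the boundary. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(S)$, and let $\mathsf{IMSE}(\hat F)=\mathsf E\|\hat F-F\|^2$. The criterion used by LOF is
$$
\mathrm{LSCV}(m)=\|F_{m,n}\|^2-\frac2n\sum_{i=1}^n\big\langle F_{m,n}^{(-i)},\mathbb 1\{X_i\le\cdot\}\big\rangle,\tag{3.1}
$$
where $F_{m,n}^{(-i)}$ omits $X_i$.

Let $\mathcal V$ be either $\mathbb R^d$ (anisotropic search) or the line spanned by $(1,\dots,1)$ (isotropic search). Fix any $a_n\to\infty$ with $a_n=o(n^{2/3})$. Let $m^\star$ minimize (3.1) over
$$
\mathcal M_n=\{m\in\mathbb N^d\cap\mathcal V:\ a_n\le m_j\le n\text{ for all }j\},
$$
with ties broken by a fixed rule. The functions $B_j(x)=x_j\partial_j^2F(x)/2$ exist almost everywhere on $S$ and are bounded. Put
$$
v_j=\int_S\sqrt{x_j/\pi}\;\partial_jF(x)\,dx,\qquad \Psi(t)=\Big\|\sum_jt_jB_j\Big\|^2-\sum_jv_j\sqrt{t_j}.
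$$

**Assumption 3.** For every nonzero $t\in\mathcal V\cap[0,\infty)^d$, we have $\|\sum_jt_jB_j\|>0$.

For the isotropic search, this is the condition on the bias in Corollary 2.4 of LOF.

**Theorem 3.1.** *Under Assumptions 1 and 3, $\Psi$ has a unique minimizer $t^\circ$ on $\mathcal V\cap[0,\infty)^d$. Its coordinates are positive and $\Psi(t^\circ)<0$. Moreover, $m_j^\star/n^{2/3}\to1/t_j^\circ$ in probability, and*
$$
\begin{aligned}
\mathsf{IMSE}(F_{m^\star,n})&=\frac1n\int_S\sigma^2(x)\,dx+n^{-4/3}\Psi(t^\circ)+o(n^{-4/3})\\
&=\min_{m\in\mathcal M_n}\mathsf{IMSE}(F_{m,n})+o(n^{-4/3}).
\end{aligned}
$$

*Proof.* See Appendix A.4. ∎

The global deficiency of $F_n$ with respect to $F_{m^\star,n}$ is therefore asymptotic to $n^{2/3}|\Psi(t^\circ)|/\int_S\sigma^2$. For the isotropic search,
$$
\Psi(t^\circ)=-\frac34\bigg\{\frac{(\sum_jv_j)^4}{4\|\sum_jB_j\|^2}\bigg\}^{1/3},
$$
which is the constant that LOF obtain with a level depending on the unknown $F$.

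The risk expansion does not follow from the convergence of $m^\star/n^{2/3}$. The loss contains the inner product of $F_n-F$ with the bias. This term has size $n^{-7/6}$, which exceeds the gain $n^{-4/3}$, and it need not be centered when $m$ depends on the data. The main work is to show that its expectation is $o(n^{-4/3})$.

## 4 Concluding remarks

For densities bounded away from zero, Poisson smoothing gains most over the empirical cdf near the boundary, and its gain has the optimal order at every point of a bounded box. Cross-validation recovers the optimal integrated gain without knowledge of $F$.

Theorem 2.3 determines the order of the minimax deficiency but not its constant. Its smoothing levels depend on the class parameters, and it excludes densities that vanish or diverge at the boundary. Theorem 3.1 needs no positivity of the density. It concerns the exact minimizer of (3.1) over $\mathcal M_n$, so it does not account for the quadrature, fixed search limits and coordinate descent in the implementation of LOF.

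## Appendix A: Proofs

Let $K'$ be an independent copy of $K$. The estimator is the average of the iid variables $\mathsf P(X_i\le K/m\mid X_i)$, so
$$
\mathsf EF_{m,n}(x)=\mathsf EF(K/m),\qquad
n\,\mathsf{Var}\,F_{m,n}(x)=\mathsf EF\Big(\frac{K\wedge K'}m\Big)-\{\mathsf EF(K/m)\}^2.\tag{A.1}
$$
We write $\vartheta=\prod_jq(m_jx_j)$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $N,N'$ be independent $\mathrm{Poi}(\lambda)$ variables, $\lambda>0$, and let $M=N\wedge N'$. Then $\mathsf EM=\lambda q(\lambda)$ and $\mathsf{Var}\,M\le C\,\mathsf EM$. Also $q(\lambda)\sim\lambda$ as $\lambda\to0$, and*
$$
q(\lambda)\asymp1\wedge\lambda,\qquad\rho(\lambda)\asymp(1\vee\lambda)^{-1/2},\qquad\big|\lambda\rho(\lambda)-\sqrt{\lambda/\pi}\big|\le C(1\vee\lambda)^{-1/2}.
$$

*Proof.* Since $\mathsf P(N-N'=k)=e^{-2\lambda}I_{|k|}(2\lambda)$, we have $\rho(\lambda)=\mathsf P(N-N'\in\{0,1\})\in(0,1)$. The identity $\mathsf E[N\phi(N)]=\lambda\mathsf E\phi(N+1)$ gives
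$$
\mathsf EM=\mathsf E[N\mathbb 1_{N\le N'}]+\mathsf E[N'\mathbb 1_{N'<N}]=\lambda\{\mathsf P(N+1\le N')+\mathsf P(N'+1<N)\}=\lambda q(\lambda).
$$
The standard Bessel expansions give $\rho(\lambda)=1-\lambda+O(\lambda^2)$ at zero and $\rho(\lambda)=(\pi\lambda)^{-1/2}\{1+O(1/\lambda)\}$ at infinity. Together with continuity, they yield the stated estimates of $q$ and $\rho$. Finally, $\mathsf{Var}\,M\le\mathsf E(M-\lambda)^2\le2\lambda$ and $\mathsf{Var}\,M\le\mathsf E[NN']=\lambda^2$. ∎

**Part (a).** Let $Y$ be $K/m$ or $(K\wedge K')/m$. Its mean is $x$ or $x^{[m]}$, respectively, and $\mathsf E|Y-x|^2\le2s$. By Chebyshev's inequality, $\mathsf EF(Y)=\mathsf E\tilde F(Y)+O(s)$. As $\nabla\tilde F$ is Lipschitz, $\mathsf E\tilde F(Y)=\tilde F(\mathsf EY)+O(s)$.

Since $|x^{[m]}-x|^2\le2s$, we have $\tilde F(x^{[m]})=F(x^{[m]})$ for large $m_{\min}$, and
$$
F(x^{[m]})=F(x)+\nabla F(x)\cdot(x^{[m]}-x)+O(s).
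$$
Now (A.1) gives the bias bound and both variance formulas.

If $\tilde F\in C^2$, then for each $\varepsilon>0$ the second-order Taylor remainder at increment $z$ is at most $\varepsilon|z|^2+C_\varepsilon|z|^4$. Also $|F-\tilde F|(x+z)\le C|z|^4$ when $x+z$ is in the orthant. The bias formula follows because $\mathsf E|K/m-x|^4=O(s/m_{\min})$.

**Part (b).** Let $N_1,\dots,N_d$ be independent and nonnegative, with means $\nu_j>0$ and variances at most $C\nu_j$. Then
$$
\mathsf E|N_j-\nu_j|^{1+\beta}\le C\nu_j(1\vee\nu_j)^{(\beta-1)/2}.
$$
For $\nu_j\ge1$ this is Jensen's inequality. For $\nu_j<1$, use $|u|^{1+\beta}\le|u|+u^2$ and $\mathsf E|N_j-\nu_j|\le2\nu_j$.

The derivative $\partial_jF(y)$ is the integral of $f$ over a face of the box $[0,y]$. It is therefore $\beta$-Hölder in $y_j$, with constant $A\prod_{k\ne j}y_k$. Starting from $F(\nu/m)$, replace $\nu_j$ by $N_j$ one coordinate at a time, and expand to first order in that coordinate. By independence, the linear term has mean zero and the product of the other coordinates has mean $\prod_{k\ne j}\nu_k/m_k$. Hence
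$$
|\mathsf EF(N/m)-F(\nu/m)|\le C\Big(\prod_k\frac{\nu_k}{m_k}\Big)\sum_jm_j^{-\beta}(1\vee\nu_j)^{(\beta-1)/2}.
$$

For $N=K$, this bounds the bias by $C\eta P$. For $N=K\wedge K'$, Lemma A.1 gives $1\vee\nu_j\asymp1\vee m_jx_j$, and the bound is $C\eta\vartheta P$. Moreover $q(m_jx_j)\ge cx_j$, so $P\le C\vartheta$ and
$$
\big|\{\mathsf EF(K/m)\}^2-F(x)^2\big|\le C\eta P^2\le C\eta\vartheta P.
$$
Since $F(x)\asymp P$ and $F(x^{[m]})\asymp\vartheta P$, the claim follows from (A.1). ∎

### A.2 Proof of Corollary 2.2

Write $F(y)=y_1\cdots y_d\,G(y)$, where $G(y)=\int_{[0,1]^d}f(u_1y_1,\dots,u_dy_d)\,du$. The function $G$ is $\beta$-Hölder, and $G\ge1/A$ on $[0,L]^d$. Since $|x^{[m]}-x|\to0$, we get $F(x^{[m]})\sim\vartheta F(x)$. Also
$$
F(x)/\vartheta\le C\prod_j(x_j\vee m_j^{-1})\to0.
$$
Theorem 2.1(b) now gives (i).

For (ii), the Poisson identity used in Lemma A.1 gives $\mathsf EF(K/m)=P\,\mathsf EG((K+\mathbf 1)/m)$. Here $G$ is Lipschitz and differentiable at $0$, with $\nabla G(0)=\nabla f(0)/2$.

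If $m=O(n^{1/(d+2)})$, then $mx\to0$. Thus $K$ has bounded second moments and the bias is $P\{b_0+o(1)\}/m$. Also $\vartheta\sim m^dP$, so (i) yields
$$
\mathsf{MSE}\,F_{m,n}(x)\sim P^2\{f(0)m^d/n+b_0^2/m^2\}.
$$
The right side is smallest at $m_{\rm opt}$, where it has the stated value, of order $P^2n^{-2/(d+2)}$.

If instead $m/n^{1/(d+2)}\to\infty$, the variance is at least $cP^2n^{-1}\prod_j(m\wedge x_j^{-1})$, which is of larger order. Passing to subsequences covers every other case. Finally, the ratio of the optimal MSE to $\sigma^2(x)/n$ is of order $Pm_{\rm opt}^d\to0$. ∎

### A.3 Proof of Theorem 2.3

Put $\gamma=D_n(x)/n=1/(nP\delta^{2\beta})$. Taking $J=\{1,\dots,d\}$ shows that $\delta\le1$. By definition, $n\delta^{2\beta+|J|}\prod_{j\notin J}x_j\le1$ for all nonempty $J$, with equality for at least one. Therefore
$$
\gamma=\max_J\prod_{j\in J}\frac\delta{x_j},\qquad1\vee\gamma=\prod_j\Big(1\vee\frac\delta{x_j}\Big),\qquad1\wedge\gamma=1\wedge\frac{\delta}{\min_jx_j}.\tag{A.2}
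$$

**Parts (i) and (iii).** Let $\omega_j=(1\vee m_jx_j)^{-1/2}$ and $\omega=\max_j\omega_j$. Then
$$
\eta=\sum_j\omega_j(m_j\omega_j)^{-\beta},\qquad(m_j\omega_j)^{-1}=m_j^{-1}\vee\sqrt{x_j/m_j}.
$$
By Lemma A.1, $F(x)-F(x^{[m]})\ge P(1-\vartheta)/A\ge cP\omega$. Writing $\mathsf{MSE}$ for the mean squared error of $F_{m,n}(x)$, Theorem 2.1(b) gives
$$
\sigma^2(x)-n\,\mathsf{MSE}\ge P\,(c\omega-C\eta-CnP\eta^2),\qquad n\,\mathsf{MSE}\le CP(\vartheta+nP\eta^2).\tag{A.3}
$$

Take $m$ as in (i), with $\kappa\ge1$. Then $m_j$ lies between $\kappa(x_j\vee\delta)/\delta^2$ and twice this number. With (A.2) and Lemma A.1, this implies
$$
(2\kappa)^{-1/2}(1\wedge\gamma)\le\omega\le1\wedge\gamma,\qquad\eta\le d\kappa^{-\beta/2}\delta^\beta\omega,\qquad\vartheta\le\frac{C\kappa^d}{1\vee\gamma}.
$$
Consequently $nP\eta^2\le d^2\kappa^{-\beta}\omega^2/\gamma\le d^2\kappa^{-\beta}\omega/(1\vee\gamma)$.

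The first bound in (A.3) is thus at least $P\omega(c-C\kappa^{-\beta/2})$, with $c,C$ free of $\kappa$. Fix $\kappa$ so large that the bracket is positive. With new constants,
$$
\mathsf D(F_{m,n}(x);F)=n\,\frac{\sigma^2(x)-n\,\mathsf{MSE}}{n\,\mathsf{MSE}}\ge cn(1\wedge\gamma)(1\vee\gamma)=cD_n(x).
$$

For a common level $m$, we have $\eta\le C\omega m^{-\beta/2}$ and $P\omega\le Cm^{-1/2}$. The first bound in (A.3) is then at least $P\omega(c-Cm^{-\beta/2}-Cnm^{-\beta-1/2})$. This proves (iii) for $\kappa$ large enough.

**Part (ii).** Define
$$
\phi(y)=\prod_j\Big\{1\wedge\Big(1-\frac{y_j-x_j}\delta\Big)_+\Big\},\qquad w_0=\int\phi f_0,\qquad\tau=\tfrac12\delta^\beta w_0(1-w_0).
$$
Then $\mathbb 1\{y\le x\}\le\phi(y)\le\mathbb 1\{y\le x+\delta\mathbf 1\}$, and $\phi$ is $\beta$-Hölder with constant $\delta^{-\beta}$. For $|w-w_0|\le\tau$, consider the mixture density
$$
f_w=w\,\frac{\phi f_0}{w_0}+(1-w)\frac{(1-\phi)f_0}{1-w_0}=f_0\Big\{1+\frac{w-w_0}{w_0(1-w_0)}(\phi-w_0)\Big\}.
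$$
The factor in braces is within $\delta^\beta/2\le1/2$ of $1$ and has Hölder constant at most $1/2$. Hence its cdf $F_w$ belongs to $\mathcal F_\beta(L,A)$, and $|f_w-f_0|\le\delta^\beta f_0/2$. Also $F_w(x)=aw$, where $a=F_0(x)/w_0\le1$.

We need three estimates. First, $1-\phi(y)\ge y_1-x_1$ on $x+[0,1]^d$, so $1-w_0\ge1/A$. It follows that $1-w\ge1/(2A)$; clearly also $w\le2w_0$. Second, (A.2) gives
$$
\frac1a-1=\frac{w_0-F_0(x)}{F_0(x)}\le A^2\Big\{\prod_j\Big(1+\frac\delta{x_j}\Big)-1\Big\}\le2^dA^2\gamma.
$$
Third, if $p_1,p_2$ are the two mixture components, the Fisher information satisfies
$$
\mathcal I(w)=\int\frac{(p_1-p_2)^2}{wp_1+(1-w)p_2}\le\int\frac{p_1}w+\int\frac{p_2}{1-w}=\frac1{w(1-w)}.
$$

Let $\mu(w)=\tau^{-1}\cos^2\{\pi(w-w_0)/(2\tau)\}$ on $|w-w_0|\le\tau$. This probability density vanishes at the endpoints, and $\int\mu'^2/\mu=\pi^2/\tau^2$. Let $\ell_w$ be the joint density of the sample. We may assume that $\int\mathsf{MSE}_{F_w}(\hat T)\mu(w)\,dw$ is finite, since otherwise the claim is immediate. Integration by parts in $w$ gives
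$$
a=\iint(\hat T-aw)\,\partial_w\{\mu(w)\ell_w\}\,dw\,dy.
$$
The score is centered, so the Cauchy–Schwarz inequality yields
$$
a^2\le\int\frac{\mathsf{MSE}_{F_w}(\hat T)}{w(1-w)}\,\mu\,dw\ \cdot\int w(1-w)\Big\{\frac{\mu'^2}\mu+n\mu\,\mathcal I\Big\}dw.
$$
The last integral is at most $n+2\pi^2w_0/\tau^2\le n+C/(w_0\delta^{2\beta})$. Hence, for some $w$,
$$
\frac{aw(1-aw)}{\mathsf{MSE}_{F_w}(\hat T)}\le\frac{1/a-w}{1-w}\Big(n+\frac C{w_0\delta^{2\beta}}\Big).
$$
The first factor on the right is at most $1+C\gamma$, and also at most $2A/a$. Since $aw_0=F_0(x)\ge2P/A$, the right side is at most
$$
n+Cn\gamma+C/(P\delta^{2\beta})\le n+CD_n(x).\qquad∎
$$

### A.4 Proof of Theorem 3.1

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use two published inequalities.

The first is the nonuniform Berry–Esseen bound of Nagaev (1965). For $N$ standardized iid variables with third absolute moment $\mu_3$, the cdf of the normalized sum differs from $\Phi(u)$ by at most $C\mu_3N^{-1/2}(1+|u|)^{-3}$. Applying it to $\mathrm{Poi}(\lambda/N)$ summands and letting $N\to\infty$ gives, for all $\lambda>0$,
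$$
\big|\mathsf P\{\mathrm{Poi}(\lambda)\le\lambda+u\sqrt\lambda\}-\Phi(u)\big|\le C\lambda^{-1/2}(1+|u|)^{-3}.\tag{A.4}
$$

The second follows from Proposition 2.4 of Giné, Latała and Zinn (2000) and the decoupling described in their Section 2.5. If $k$ is bounded and centered in each argument, and $p>2$, then
$$
\begin{aligned}
\Big\|\sum_ik(X_i)\Big\|_p&\le C_p\big(\sqrt n\,\|k(X_1)\|_2+\sup|k|\big),\\
\Big\|\sum_{i\ne l}k(X_i,X_l)\Big\|_p&\le C_p\big(n\|k(X_1,X_2)\|_2+\sqrt n\,\sup|k|\big).
\end{aligned}\tag{A.5}
$$

Throughout, put
$$
h=m_{\min}^{-1/2},\qquad t_j=n^{2/3}/m_j,\qquad\Delta=K/m-x,\qquad b_m=\mathsf EF_{m,n}-F,
$$
and let $R(m)=\mathsf{IMSE}(F_{m,n})-\mathsf{IMSE}(F_n)$. A function of $x$ is called $\bar o(h^k)$ if it is $O(h^k)$ uniformly and $o(h^k)$ pointwise, outside a null subset of $S$. By dominated convergence, it is then $o(h^k)$ in $L^2(S)$.

**Step 1: the limit problem.** If $v_j=0$, then $\partial_jF=0$ almost everywhere on $S$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $B_j=0$ in $L^2(S)$. Assumption 3 thus forces all $v_j>0$ in the anisotropic case, and $\sum_jv_j>0$ in the isotropic case.

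It follows that $\Psi$ is strictly convex on $\mathcal V\cap[0,\infty)^d$, with a positive definite Hessian along $\mathcal V$ at points with positive coordinates. It grows quadratically by Assumption 3. Since the square root has infinite slope at zero, the unique minimizer $t^\circ$ has positive coordinates and $\Psi(t^\circ)<0$. Fix a closed cube $\mathcal T\subset(0,\infty)^d$ centered at $t^\circ$. When $t\in\mathcal T$, we have $h\asymp n^{-1/3}$.

**Step 2: the deterministic risk.** On $S$, $\mathsf E|\Delta|^k\le C_kh^k$ for all $k$. Replacing $F$ by $\tilde F$ in (A.1) therefore costs $O(h^4)$.

By Rademacher's theorem, $\nabla\tilde F$ is differentiable at almost every $x$. At such a point, let $r_x(z)$ be the second-order Taylor remainder of $\tilde F(x+z)$. Then $|\nabla r_x(z)|\le C|z|$ uniformly, and $\nabla r_x(z)=o(|z|)$ as $z\to0$. Hence $b_m=\sum_jB_j/m_j+\bar o(h^2)$ as $h\to0$.

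Let $s_j=\sqrt{x_j/m_j}$ and $\Delta^\wedge=(K\wedge K')/m-x$. Lemma A.1 gives $\mathsf E\Delta^\wedge_j=-s_j/\sqrt\pi+\bar o(h^2)$. The minimum of two independent standard normal variables has second moment $1$. The central limit theorem and uniform integrability therefore give $\mathsf E(\Delta_j^\wedge)^2=s_j^2+\bar o(h^2)$. The coordinates of $\Delta^\wedge$ are independent, and $\mathsf Er_x(\Delta^\wedge)=\bar o(h^2)$. Expanding (A.1) and integrating, we obtain
$$
R(m)=\|b_m\|^2-\frac1n\sum_j\frac{v_j}{\sqrt{m_j}}+\frac1nQ(m_1^{-1/2},\dots,m_d^{-1/2})+o(h^2/n),\tag{A.6}
$$
where $Q$ is a fixed quadratic form.

For $t\in\mathcal T$, let $\tilde\Delta_t=(n^{-1/3}\sqrt{t_jx_j}\,Z_j)_{j\le d}$, with $Z$ standard normal. Differentiating the density of $(\sqrt{t_j}Z_j)_j$ shows that, for measurable $\phi$ of polynomial growth and any multi-index $\alpha$,
$$
\partial_t^\alpha\,\mathsf E\phi(\tilde\Delta_t)=\mathsf E[\phi(\tilde\Delta_t)\,p_\alpha(t,Z)].\tag{A.7}
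$$
Here $p_\alpha$ is an even polynomial in $Z$ with coefficients bounded on $\mathcal T$.

Put $\tilde b_t(x)=\mathsf E\tilde F(x+\tilde\Delta_t)-F(x)$. We claim that, uniformly for $t\in\mathcal T$,
$$
\partial_t^\alpha\Big(n^{2/3}\tilde b_t-\sum_jt_jB_j\Big)=\bar o(1),\qquad b_m-\tilde b_t=\bar o(h^3).\tag{A.8}
$$
The first statement is (A.7) with $\phi=r_x$.

For the second, $\Delta$ and $\tilde\Delta_t$ have the same first two moments, so it suffices to compare $\mathsf Er_x(\Delta)$ with $\mathsf Er_x(\tilde\Delta_t)$. Exchange the coordinates one at a time, as in Lindeberg's method. Let $\phi(z_j)$ be the expectation of $r_x$ over the other coordinates at the $j$th exchange. By integration by parts and (A.4), that exchange costs
$$
\Big|s_j\int\phi'(s_ju)\{\Phi(u)-\mathsf P(\Delta_j\le s_ju)\}\,du\Big|\le\frac C{m_j}\int\frac{|\phi'(s_ju)|}{(1+|u|)^3}\,du.
$$
Now $|\phi'(s_ju)|\le Ch(1+|u|)$, and $\phi'(s_ju)=o(h)$ for fixed $x$ and $u$. Dominated convergence proves (A.8).

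Combining (A.6) and (A.8) gives, uniformly for $t\in\mathcal T$,
$$
n^{4/3}R(m)=\Psi_n(t)+o(n^{-1/3}),\tag{A.9}
$$
where $\Psi_n(t)=\|n^{2/3}\tilde b_t\|^2-\sum_jv_j\sqrt{t_j}+n^{-1/3}Q(\sqrt t)$ converges to $\Psi$ in $C^2(\mathcal T)$.

**Step 3: moment bounds.** Let $\xi(x,y)=\mathbb 1\{y\le x\}$ and
$$
g(x,y)=\mathsf P(y\le x+\Delta)-\xi(x,y),\qquad\Lambda(x,y)=\big(1+|\max_j(y_j-x_j)|/h\big)^{-2}.
$$
Define $\tilde g_t$ like $g$, with $\tilde\Delta_t$ in place of $\Delta$.

For $u>0$, the set $\{x\in S:|\max_j(y_j-x_j)|\le u\}$ lies in $d$ slabs and has measure at most $Cu$. Since $F(z)=F(z\vee0)$, the function $F$ is Lipschitz on a neighborhood of $S$ in $\mathbb R^d$. So, for $x\in S$, the law of $X$ gives the set $\{y:|\max_j(y_j-x_j)|\le u\}$ mass at most $F(x+u\mathbf 1)-F(x-2u\mathbf 1)\le Cu$. Thus
$$
\int_S\Lambda(x,y)\,dx\le Ch,\qquad\mathsf E\Lambda(x,X)\le Ch.\tag{A.10}
$$

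If $\|z\|_\infty<|\max_j(y_j-x_j)|$, then $\xi(x+z,y)=\xi(x,y)$. Markov's inequality with eighth moments and (A.7) therefore give
$$
|g|\le C\Lambda^4,\qquad|\partial_t^\alpha\tilde g_t|\le C_\alpha\Lambda^4.
$$
By (A.4), also $|g-\tilde g_t|\le Ch\sum_jx_j^{-1/2}$. A weighted geometric mean of these bounds gives
$$
|g-\tilde g_t|\le Ch^{3/4}\chi_0(x)\Lambda,\qquad\chi_0(x)=\Big(\sum_jx_j^{-1/2}\Big)^{3/4}\in L^2(S).\tag{A.11}
$$

For bounded functions $u,v$ of $(x,y)$, write
$$
u_i=u(\cdot,X_i)-\mathsf Eu(\cdot,X),\qquad\bar u=\frac1n\sum_iu_i,\qquad U(u,v)=\frac1{n^2}\sum_{i\ne l}\langle u_i,v_l\rangle.
$$

**Lemma A.2.** *Suppose that $|u(x,y)|\le\{1\wedge\chi(x)\}\Lambda(x,y)$ with $\chi\in L^2(S)$. For every $p>2$,*
$$
\begin{aligned}
\|\langle\phi,\bar u\rangle\|_p&\le C_p\,hn^{-1/2}(\|\chi\|+n^{-1/2})&&\text{if }|\phi(x)|\le1,\\
\|U(u,v)\|_p&\le C_p\,hn^{-1}(\|\chi\|+n^{-1/2})&&\text{if }|v|\le1,\\
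\|U(u,v)\|_p&\le C_p\,hn^{-1}(h^{1/2}\|\chi\|+n^{-1/2})&&\text{if }|v|\le\Lambda.
\end{aligned}
$$

*Proof.* Let $k(y,y')=\langle u(\cdot,y),v(\cdot,y')\rangle$, taking $v=\phi$ in the first case. By (A.10), $|k|\le Ch$. By Cauchy–Schwarz,
$$
k(y,y')^2\le Ch\int_S\chi(x)^2\Lambda(x,y)v(x,y')^2\,dx.
$$
Hence $\mathsf Ek(X_1,X_2)^2\le Ch^2\|\chi\|^2\sup_x\mathsf Ev(x,X)^2$. Centering $k$ does not increase its $L^2$ norm, and it multiplies its supremum by at most $4$. Apply (A.5). ∎

**Step 4: localization of $m^\star$.** We have $\bar\xi=F_n-F$ and $F_{m,n}=F_n+b_m+\bar g$. Expanding (3.1) shows that $\mathrm{LSCV}(m)$ differs by a quantity free of $m$ from
$$
\begin{aligned}
\Gamma(m)&=\|b_m+\bar g\|^2+\frac2{n(n-1)}\sum_i\langle g_i-\bar g,\xi_i-\bar\xi\rangle\\
&=\|b_m+\bar g\|^2+\frac2{n^2}\sum_i\langle g_i,\xi_i\rangle-\frac{2}{n-1}U(g,\xi).
\end{aligned}
$$
This yields the exact identity
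$$
\|F_{m,n}-F\|^2-\|F_n-F\|^2=\Gamma(m)+\frac{2n}{n-1}U(g,\xi)+2\langle\bar\xi,b_m\rangle.\tag{A.12}
$$
All its terms are bounded by a constant, and $\mathsf E\Gamma(m)=R(m)$ for deterministic $m$. Moreover,
$$
\Gamma(m)=R(m)+2\langle b_m,\bar g\rangle+U(g,g)+\zeta_m,\qquad\|\zeta_m\|_p\le C_phn^{-3/2}.\tag{A.13}
$$
Indeed, $\zeta_m$ consists of $-2U(g,\xi)/(n-1)$ and $n^{-2}$ times the centered sum of the variables $\|g_i\|^2+2\langle g_i,\xi_i\rangle$, which are bounded by $Ch$.

Put $h_+=h\vee n^{-1/3}$, so that $h_+^4=n^{-4/3}(1\vee\|t\|_\infty^2)$. Since $|b_m|\le Ch^2$, Lemma A.2 gives
$$
\|\Gamma(m)-R(m)\|_p\le C_p(h^3n^{-1/2}+h^{3/2}n^{-1}+hn^{-3/2})\le C_pn^{-1/6}h_+^4.
$$
Call a sequence of events negligible if its probability is $O(n^{-k})$ for every $k$. The set $\mathcal M_n$ has at most $n^d$ points and $p$ is arbitrary. So, outside a negligible event, $|\Gamma(m)-R(m)|\le n^{-1/7}h_+^4$ for all $m\in\mathcal M_n$.

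Since $a_n\to\infty$, (A.6) gives $R(m)=n^{-4/3}\Psi(t)+o(h_+^4)$ uniformly on $\mathcal M_n$. By Step 1, for every $\varepsilon>0$,
$$
\Psi(t)-\Psi(t^\circ)\ge c_\varepsilon(1\vee\|t\|_\infty^2)\quad\text{if }t\in\mathcal V\cap[0,\infty)^d\text{ and }|t-t^\circ|\ge\varepsilon.
$$
Also $\mathcal M_n$ contains points with $t\to t^\circ$. Writing $t^\star$ for the value of $t$ at $m^\star$, we conclude that $\{|t^\star-t^\circ|\ge\varepsilon\}$ is negligible and that
$$
n^{4/3}\min_{m\in\mathcal M_n}R(m)\to\Psi(t^\circ),\qquad n^{4/3}\mathsf E\Gamma(m^\star)\to\Psi(t^\circ).\tag{A.14}
$$
It remains to show that the last two terms of (A.12), evaluated at $m^\star$, have expectation $o(n^{-4/3})$.

**Step 5: linearization of $m^\star$.** For $t\in\mathcal T$, define
$$
Y_n(t)=n^{3/2}\big\{2\langle\tilde b_t,\overline{\tilde g_t}\rangle+U(\tilde g_t,\tilde g_t)\big\},\qquad W_n(t)=n^{4/3}U(\tilde g_t,\xi).
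$$
By Leibniz's rule, (A.8) and Lemma A.2 with $\chi=1$, every $t$-derivative of $Y_n$ and $W_n$ is bounded in every $L^p$, uniformly in $t$ and $n$. Sobolev's inequality on $\mathcal T$, with $p>d$, then bounds their $C^2(\mathcal T)$ norms in every $L^p$.

Next apply Lemma A.2 to $g-\tilde g_t$, for which (A.11) gives $\|\chi\|=O(n^{-1/4})$. Use also $|b_m-\tilde b_t|\le Ch^3$ and
$$
U(g,g)-U(\tilde g_t,\tilde g_t)=U(g-\tilde g_t,g+\tilde g_t).
$$
With (A.13), this gives
$$
\big\|n^{4/3}\{\Gamma(m)-R(m)\}-n^{-1/6}Y_n(t)\big\|_p\le C_pn^{-5/12},\qquad\big\|n^{4/3}U(g,\xi)-W_n(t)\big\|_p\le C_pn^{-1/4}.
$$
Taking a maximum over at most $n^d$ points costs a factor $n^{d/p}$, with $p$ arbitrarily large. By (A.9), therefore,
$$
n^{4/3}\Gamma(m)=\Psi_n(t)+n^{-1/6}Y_n(t)+o(n^{-1/3}),\qquad n^{4/3}U(g,\xi)=W_n(t)+o(1).\tag{A.15}
$$
Here the maxima of the remainders over $m\in\mathcal M_n$ with $t\in\mathcal T$ have the stated orders in every $L^p$.

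From now on, gradients and Hessians in $t$ are taken within $\mathcal V$. Let $H$ be the Hessian of $\Psi$ at $t^\circ$. For large $n$, $\Psi_n$ is uniformly strongly convex on $\mathcal T\cap\mathcal V$, and its deterministic minimizer $t_n$ tends to $t^\circ$. Put $u^\star=n^{1/6}(t^\star-t_n)$ if $t^\star\in\mathcal T$, and $u^\star=0$ otherwise. In the variable $u=n^{1/6}(t-t_n)$, the grid induced by $\mathcal M_n$ on $\mathcal T\cap\mathcal V$ has mesh $O(n^{-1/2})$.

Compare $m^\star$ with a grid point nearest to $u=0$. By (A.15) and strong convexity,
$$
c|u^\star|^2\le C\|Y_n\|_{C^1(\mathcal T)}(|u^\star|+n^{-1/2})+o(1),
$$
so $u^\star$ is bounded in every $L^p$. So is $\hat u=-H^{-1}\nabla Y_n(t_n)$.

Taylor's formula in (A.15) gives, uniformly over grid points with $u$ in any bounded set,
$$
n^{5/3}\Gamma(m)=(\text{a term free of }m)+\tfrac12(u-\hat u)^\top H(u-\hat u)+o_{\mathsf P}(1).
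$$
Comparing $m^\star$ with a grid point nearest to $\hat u$ shows that $u^\star-\hat u\to0$ in probability. The moment bounds then imply
$$
u^\star-\hat u\to0\quad\text{in }L^2.\tag{A.16}
$$

**Step 6: the remaining terms.** The event $t^\star\notin\mathcal T$ is negligible and may be discarded. By (A.15), the value of $n^{4/3}U(g,\xi)$ at $m^\star$ is $W_n(t_n)+o(1)$ in $L^1$. Its expectation tends to zero because $\mathsf EW_n(t_n)=0$.

For the last term, (A.8) and the mean value theorem give
$$
\Big\|n^{2/3}(b_{m^\star}-\tilde b_{t_n})-n^{-1/6}\sum_ku_k^\star B_k\Big\|\le o(n^{-1/6})(1+|u^\star|).
$$
Let $N_k=\sqrt n\langle\bar\xi,B_k\rangle$. Since $\mathsf E\langle\bar\xi,\tilde b_{t_n}\rangle=0$ and $n\mathsf E\|\bar\xi\|^2\le C$, (A.16) yields
$$
n^{4/3}\,\mathsf E\langle\bar\xi,b_{m^\star}\rangle=\sum_k\mathsf E[\hat u_kN_k]+o(1).
$$
It is therefore enough to prove that $\mathsf E[N_k\nabla Y_n(t_n)]\to0$.

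Write $N_k=n^{-1/2}\sum_i\phi_k(X_i)$, where $\phi_k(y)=\langle B_k,\xi(\cdot,y)-F\rangle$ is bounded, centered and free of $n$. The degenerate statistic $U(\tilde g_t,\tilde g_t)$ is orthogonal to $N_k$. With $G_k(z)=\mathsf E[\phi_k(X)\mathbb 1\{X\le z\}]$, it follows that
$$
\mathsf E[N_kY_n(t)]=2n\langle\tilde b_t,\psi_t\rangle,\qquad\psi_t(x)=\mathsf E[\phi_k(X)\tilde g_t(x,X)]=\mathsf EG_k(x+\tilde\Delta_t)-G_k(x).
$$
The increments of $G_k$ along each coordinate are bounded by $\sup|\phi_k|$ times those of $F$. Hence $G_k$ is bounded, Lipschitz near $S$, and differentiable at almost every $x\in S$. Because $p_\alpha$ is even, (A.7) gives
$$
\partial_t^\alpha\psi_t(x)=\mathsf E\big[\{G_k(x+\tilde\Delta_t)-G_k(x)-\nabla G_k(x)\cdot\tilde\Delta_t\}\,p_\alpha(t,Z)\big]=\bar o(h),
$$
uniformly on $\mathcal T$. As $\partial_t^\alpha\tilde b_t=O(h^2)$, we obtain
$$
\mathsf E[N_k\nabla Y_n(t_n)]=n\cdot O(h^2)\cdot o(h)=o(1).
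$$
Taking expectations in (A.12) at $m^\star$ and using (A.14) completes the proof. ∎
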